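# Rough Objectives Make the Others Cheaper: Sharp Evaluation Counts for Multi-Objective Bayesian Optimization with Decoupled Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When objectives can be evaluated separately, each has its own sample complexity. We ask how the number of evaluations needed for one objective depends on how hard the *other* objectives are to learn. For independent Matérn priors and uniformly random linear utilities, we determine this number up to logarithmic factors. The result covers any number of objectives, any input dimension, any smoothness parameters and any mixture of exact and noisy observations. A single policy attains the lower bounds for all objectives at once. Making one objective rougher never raises the exponent of another, and can reduce a polynomial count to a polylogarithmic one. With many objectives, the roughest can be the one that needs the fewest evaluations.

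## 1 Introduction

Multi-objective Bayesian optimization (BO) models several expensive functions by Gaussian processes (GPs) and searches for good trade-offs between them. The objectives often come from different simulators or experiments, so an algorithm can choose which one to evaluate as well as where. Such evaluations are called *decoupled*.

Buckingham, Rojas Gonzalez and Branke [7] propose a cost-weighted knowledge gradient, C-MOKG, for this setting and prove that it is consistent. They argue that objectives which are harder to learn need more evaluations, and their experiments pair a cheap, hard objective with an expensive, easy one. This suggests a further question. *Does the difficulty of one objective change how many evaluations another one needs?*

Under independent priors, one objective reveals nothing about the values of another. It does, however, affect where those values matter and how accurately they must be known. A rough objective has sharp peaks, which concentrate the decision makers' choices on a small set and make them insensitive to errors in the other objectives. Our contributions are the following.

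1. We find, for each objective $m$, the exponent $\gamma_m$ such that $\varepsilon^{-\gamma_m}$ evaluations are necessary and sufficient for Bayesian regret $\varepsilon$, up to logarithms.
2. We show that objectives cannot substitute for one another. The lower bound holds even when all other objectives are known exactly, and one policy meets all the bounds simultaneously.
3. We prove that $\gamma_m$ can only fall when another objective becomes rougher.
4. We show that "rougher needs more evaluations" holds for two objectives with the same type of observation, and fails in general.

**Related Work.** Decoupled acquisition functions appear in [7, 8, 12, 17], and the utility model we use follows [2]. The convergence guarantees in [7, 17] are consistency statements. For coupled evaluations, Paria et al. [16] bound the regret of random scalarizations by the largest information gain among the objectives, a bound which worsens as any objective becomes rougher. For a single objective, nearly sharp Bayesian rates are known for smooth priors [13, 18] and for Brownian motion [11, 21]. Dondjio and Karvonen [9] allocate samples between regions of different smoothness of one function. We know of no earlier sharp per-objective rates, or of an earlier description of the interaction between objectives.

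The exponent $\nu-1$ below is familiar from the contact set of an integrated fractional Brownian motion with its convex hull [14, 19]. Our proofs borrow ideas from the isolation lemma [15], margin conditions in classification [3], Ekeland's variational principle [10], barycentric spanners [4] and Assouad's method [20].

## 2 Problem Definition

Let $\mathcal X=[0,1]^D$ and $M\ge2$. The objectives $f_1,\dots,f_M$ are independent centered GPs with known Matérn kernels, ordered by smoothness so that $0<\nu_1\le\dots\le\nu_M$. Their length scales and output scales are arbitrary. Evaluating objective $m$ at $x$ returns $f_m(x)$ plus independent $\mathcal N(0,\sigma_m^2)$ noise. We allow $\sigma_m=0$, and set $\iota_m=1$ if $\sigma_m>0$ and $\iota_m=0$ otherwise.

For a weight vector $\mu$, write $F_\mu=\sum_i\mu_if_i$. For a function $F$, write $\operatorname{reg}(F,x)=\max F-F(x)$.

A *policy* chooses pairs $(x,m)$ adaptively, possibly at random. It then stops and recommends a design $\hat x_\lambda$ for each $\lambda$ in the standard simplex $\Lambda$. Let $N_m$ be its number of evaluations of $f_m$. We use the Bayesian regret of [7], averaged over the prior and with no limit on the number of recommended designs:
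$$R=\mathbb E\,\operatorname{reg}(F_\lambda,\hat x_\lambda),\qquad \lambda\sim\mathrm{Uniform}(\Lambda).$$
The problem is to determine which vectors $(\mathbb EN_1,\dots,\mathbb EN_M)$ are compatible with $R\le\varepsilon$.

## 3 Background

**Matérn Priors.** The spectral density of $f_i$ is comparable to $(1+\|\omega\|_2^2)^{-\nu_i-D/2}$. Its Cameron–Martin norm $\|\cdot\|_i$ is therefore equivalent to the Sobolev norm of order $\nu_i+D/2$. Polynomials have finite norm on $\mathcal X$, and for a fixed smooth, compactly supported $\phi$,
$$\|\phi((\cdot-z)/r)\|_i\le Cr^{-\nu_i}\qquad(0<r\le1).\tag{1}$$
If $\sum_l\|g_l\|_i^2\le1$, we can write $f_i=f_i'+\sum_lZ_lg_l$, where the $Z_l$ are independent standard normals, independent of the GP $f_i'$.

**Gaussian Shifts.** The law of $f_i+g$ has density $\exp(\langle g,f_i\rangle-\|g\|_i^2/2)$ with respect to that of $f_i$, where $\langle g,f_i\rangle\sim\mathcal N(0,\|g\|_i^2)$ [5].

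Suppose $\mathbb P'$ is obtained from $\mathbb P$ by adding fixed functions to the objectives and predictable shifts to the noise. The *energy* of this change is the sum of the squared norms of the functions and the squared standardized noise shifts. If the energy is always at most $1/\ell$, with $\ell\ge2$, then $\mathbb E(d\mathbb P'/d\mathbb P)^\ell\le e^{\ell/2}$. Hölder's inequality gives, for every event $A$,
$$\mathbb P'(A)\le e^{1/2}\,\mathbb P(A)^{1-1/\ell}\le5\,(\mathbb P(A)+e^{-\ell}).\tag{2}$$

## 4 Per-Objective Evaluation Counts

Put $\beta_i=\min(\nu_i,2)$, $\beta=\beta_1$, $\alpha=\beta/2$ and $k=\min(D,M-1)$. For $0\le b\le2$ define
$$d(b)=\sum_{i=M-k}^{M-1}\big(\min(b,\beta_i)-1\big)_+,\qquad \kappa_m(b)=2\nu_m-b+2(b-\beta_m)_++\sum_{i=1}^M(b-\beta_i)_+,$$
and
$$\gamma_m=\max_{0\le b\le2}\frac{d(b)+2\nu_m\iota_m}{\kappa_m(b)}.\tag{3}$$

The formula has the following meaning. Consider decision makers whose weight on objective $i$ is about $h^{(b-\beta_i)_+}$. Near their optima, their utilities vary by about $h^b$ over distance $h$, and these optima occupy about $h^{-d(b)}$ cubes of side $h$. Resolving $f_m$ on one cube takes $h^{-2\nu_m\iota_m}$ evaluations. Leaving it unresolved on all of them costs regret $h^{\kappa_m(b)}$.

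### 4.1 An Elimination Policy

From now on $|\cdot|$ is the maximum norm, a *cube* is a dyadic subcube of $\mathcal X$, and $\ell=K\log(1/\varepsilon)$ for a large constant $K$. Let $I_h$ denote continuous piecewise polynomial interpolation on the cubes of side $h$, with equispaced nodes and degree $J=\lceil\nu_M\rceil$ in each variable.

For each vector $u$ of dyadic numbers in $[\varepsilon,1]$, define the *shell* $\Lambda_u=\{\lambda\in\Lambda:u_i/2\le\lambda_i\le u_i\text{ for all }i\}$. Weights in no shell receive an arbitrary recommendation. Each nonempty shell is treated separately, with large constants $C_1,C_2$.

Set $t_s=3^{-s}\ell^{C_1}$ and $A_0=\mathcal X$. Let $S\ge0$ be the first index with $u_2\cdots u_M\,t_S^2\le\varepsilon$. For $s=1,\dots,S$, do the following.

1. For each $m$, take the largest dyadic $h\le1$ with $\ell^{C_2}u_mh^{\nu_m-\alpha}\le t_s$. Evaluate $f_m$ exactly $\lceil h^{-2\nu_m\iota_m}\rceil$ times at every node of every cube of side $h$ that meets $A_{s-1}$. Interpolate the averages to obtain $\hat f_m$, and put $\hat F_\lambda=\sum_m\lambda_m\hat f_m$.
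2. Let $A_s$ consist of those $x\in A_{s-1}$ for which some $\lambda\in\Lambda_u$ satisfies
$$\hat F_\lambda(y)-\hat F_\lambda(x)\le2t_s|x-y|^\alpha\quad\text{for all }y\in A_{s-1}.$$

Finally, recommend a maximizer of the last $\hat F_\lambda$ over $A_{S-1}$, or any point if $S=0$.

### 4.2 Theoretical Results

**Theorem 1 (Evaluation counts).** *There is a constant $C$, depending on $D$, $M$, the kernels and the noise variances, such that the following hold for all sufficiently small $\varepsilon$.*

*(a) Some policy has $R\le\varepsilon$ and $\mathbb EN_m\le\varepsilon^{-\gamma_m}\log^C(1/\varepsilon)$ for all $m$ simultaneously.*

*(b) For each $m$, every policy with $R\le\varepsilon$ has $\mathbb EN_m\ge\varepsilon^{-\gamma_m}\log^{-C}(1/\varepsilon)$. This remains true if the policy is given all the other objectives exactly.*

For any positive evaluation costs, the optimal total cost therefore has exponent $\max_m\gamma_m$. A coupled policy must pay this exponent for every objective. A decoupled policy can give a polynomially small share of its budget to each objective whose exponent is smaller.

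**Corollary 2 (Interaction between objectives).** *The maximum in (3) is attained at one of $\beta_1,\dots,\beta_M$. For $i\ne m$, the exponent $\gamma_m$ is nondecreasing in $\nu_i$ and independent of $\sigma_i$. For two objectives, in every input dimension,*
$$\gamma_m=\frac{(\beta-1)_++2\nu_m\iota_m}{2\nu_m-\beta},\qquad\beta=\min(\nu_1,\nu_2,2).\tag{4}$$

The proofs are in Appendix A.

## 5 Examples

**Two Objectives.** Fix an expensive Matérn-5/2 objective and vary only the cheap one. Equation (4) gives these exponents.

| Smoothness of the cheap objective | 5/2 | 3/2 | 1/2 |
|---|---|---|---|
| Expensive objective, if exact | 1/3 | 1/7 | 0 |
| Expensive objective, if noisy | 2 | 11/7 | 10/9 |
| Cheap objective, if exact | 1/3 | 1/3 | 0 |
| Cheap objective, if noisy | 2 | 7/3 | 2 |

The first column covers the priors behind both test families in [7]. In the first family, both objectives are exact and have different length scales, so their exponents agree. In the second, only the cheap objective is noisy. Up to logarithms, the number of expensive evaluations then needs to grow only as the sixth root of the number of cheap ones.

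**Many Objectives.** If $M=2$ and $\iota_1=\iota_2$, then (4) gives $\gamma_1\ge\gamma_2$, as the intuition in [7] predicts. Now take $D\ge5$ and seven noisy objectives, one Matérn-1/2 and six Matérn-5/2. Evaluating (3) at $b=1/2$ and $b=2$ gives
$$\gamma_1=\max(2,\,12/7)=2,\qquad\gamma_2=\dots=\gamma_7=\max(10/9,\,20/9)=20/9.$$
Each smooth objective needs polynomially more evaluations than the rough one. The cause is the small group of decision makers who put weight about $\varepsilon^{1/3}$ on the rough objective. They still face a five-dimensional family of trade-offs among the others.

## 6 Conclusion

The sample complexity of a decoupled objective depends on the smoothness of every objective in the problem, and (3) gives this dependence up to logarithms. Our upper bound concerns expected evaluation counts with known hyper-parameters, and ignores computation. It remains to determine how close acquisition functions such as C-MOKG come to these rates, and what changes for correlated objectives or nonlinear utilities.

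## A Theoretical Results

### A.1 Statistical Model and Conventions

Constants $c,C>0$ may change from line to line. We write $A\lesssim B$ for $A\le\ell^CB$, where $C$ does not depend on $K$. A term is *negligible* if it is $O(\varepsilon^{-C}e^{-c\ell})$. All main terms are at least a fixed power of $\varepsilon$, so they dominate negligible ones once $K$ is large. Selections among maximizers are taken to be measurable.

Write $[g]_a=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^a$. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $[-1,1]^D$ and vanishes outside $(-2,2)^D$. For a cube $Q$ with center $z_Q$ and side $r$, put $\chi_Q=\chi((\cdot-z_Q)/r)$ and $Q^+=\{x\in\mathcal X:|x-z_Q|\le2r\}$.

Split $f_i=\sum_{n\ge0}f_{i,n}$ into independent frequency bands, with $\|\omega\|_2<1$ for $n=0$ and $2^{n-1}\le\|\omega\|_2<2^n$ otherwise. Let $G_i=\nabla f_i$ if $\nu_i>1$, and $G_i=0$ otherwise.

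**Lemma 3.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-\ell}$ on which the following hold for all $i$, all $\rho\in[e^{-\ell},1]$ and all $h=2^{-n_0}\in[e^{-\ell},1]$.*

1. *$|G_i|\lesssim1$, and $|f_i(y)-f_i(x)-G_i(x)\cdot(y-x)|\lesssim\rho^{\beta_i}$ whenever $|x-y|\le\rho$.*
2. *$[f_i]_\alpha\lesssim1$ and $[f_i-I_hf_i]_\alpha\lesssim h^{\nu_i-\alpha}$.*
3. *The parts $f_i^\flat=\sum_{n\le n_0}f_{i,n}$ and $f_i^\sharp=f_i-f_i^\flat$ satisfy $\|\nabla^2f_i^\flat\|_\infty\lesssim h^{\beta_i-2}$ and $\|f_i^\sharp\|_\infty\lesssim h^{\beta_i}$. Also $[f_i^\sharp]_a\lesssim h^{\beta_i-a}$ for any fixed $a\in(0,1]$ with $a<\nu_1$.*

*Proof.* A derivative of order $j$ of $f_{i,n}$ has standard deviation $O(2^{n(j-\nu_i)})$, and is $O(2^{n(j+1-\nu_i)})$-Lipschitz in $L^2$. Dudley's bound, the Borell–TIS inequality [1] and a union bound give an event $\Omega$ on which its supremum is at most $C\sqrt{\ell+n}\,2^{n(j-\nu_i)}$, for all $n$ and all $j\le J+1$.

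For part 1, sum over the bands, using Taylor's theorem when $2^n\rho\le1$ and the triangle inequality otherwise. Part 3 and the bound on $[f_i]_\alpha$ follow by summation, using $[g]_a\le2\|g\|_\infty^{1-a}[g]_1^a$.

The operator $I_h$ is bounded for both $\|\cdot\|_\infty$ and $[\cdot]_1$. Its errors in these are at most $Ch^{J+1}$ and $Ch^J$, respectively, times the supremum of the derivatives of order $J+1$ [6]. Hence
$$[f_{i,n}-I_hf_{i,n}]_\alpha\le C\sqrt{\ell+n}\;2^{-n(\nu_i-\alpha)}\min\{1,(2^nh)^{J+1-\alpha}\}.$$
Summing over $n$ proves part 2, since $\alpha<\nu_i<J+1$. ∎

### A.2 Near-Optimal Designs

Call $x$ *$\delta$-optimal* for $F$ if $\operatorname{reg}(F,x)\le\delta$. Let $O_\mu(\delta)$ be the set of $\delta$-optimal points for $F_\mu$.

**Lemma 4.** *Let $F,W$ be continuous on a compact set, and let $\delta,v>0$. The set of $t\in\mathbb R$ for which $F+tW$ has $\delta$-optimal points $x,y$ with $W(x)-W(y)\ge v$ has measure at most $8\delta\,(\max W-\min W)/v^2$.*

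*Proof.* The function $\Phi(t)=\max(F+tW)$ is convex, with slopes between $\min W$ and $\max W$. For $s=4\delta/v$, the second difference $\Phi(t+s)+\Phi(t-s)-2\Phi(t)$ is nonnegative, and its integral over $t$ is at most $s^2(\max W-\min W)$. On the set in question it is at least $sv-2\delta=2\delta$. ∎

**Lemma 5.** *Let $\mu\ge0$ have $\mu_i>0$. Then $F_\mu$ almost surely has a unique maximizer $x_\mu$, and for $e^{-\ell}\le r\le1$,*
$$\mathbb P\big(\operatorname{diam}O_\mu(\delta)\ge r\big)\lesssim\frac{\delta}{\mu_ir^{\beta_i}}.$$

*Proof.* Write $f_i=f_i'+c\sum_{l=1}^DZ_lx_l$. For each $l$, condition on everything except $Z_l$ and apply Lemma 4 with $W(x)=x_l$. This bounds the probability by $C\delta/(\mu_ir^2)$ for every $r>0$. That proves uniqueness, and also the claim when $\nu_i\ge2$.

Suppose $\nu_i<2$. Partition $\mathcal X$ into cubes with side in $(r/10,r/5]$, assigning each boundary point to one cube. Put $g_Q=2\delta\chi_Q/\mu_i$ and $\varphi=\max_Q\|g_Q\|_i$. By (1), $\varphi\le C\delta/(\mu_ir^{\nu_i})$, and we may assume $\varphi\le1$.

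If $F_\mu-2\delta\chi_Q$ is maximized in $Q$, then $x_\mu\in Q$ and $O_\mu(\delta)\subset Q^+$. These events are disjoint for different $Q$, and $\operatorname{diam}Q^+<r$. The Cameron–Martin formula and $e^{-t}\ge1-t$ give
$$\mathbb P\big(\operatorname{diam}O_\mu(\delta)<r\big)\ge\sum_Q\mathbb E\Big[\mathbf 1_{x_\mu\in Q}\,e^{-\langle g_Q,f_i\rangle-\varphi^2/2}\Big]\ge1-\mathbb E\max_Q|\langle g_Q,f_i\rangle|-\frac{\varphi^2}2.$$
The expected maximum is at most $C\varphi\sqrt\ell$. ∎

### A.3 The Upper Bound

Fix a nonempty shell $\Lambda_u$. Let $i_*$ maximize $u_i$, so that $u_{i_*}\ge1/M$. Define
$$E_\lambda(t)=\{x:F_\lambda(y)-F_\lambda(x)\le t|x-y|^\alpha\text{ for all }y\in\mathcal X\},\qquad\mathcal E(t)=\bigcup_{\lambda\in\Lambda_u}E_\lambda(t),$$
$$w(\rho)=\sum_iu_i\rho^{\beta_i},\qquad V(\rho)=\max_{I\not\ni i_*,\ |I|\le k}\ \prod_{i\in I}\frac{u_i\rho}{w(\rho)}.$$
The empty set is allowed, so $V\ge1$. The next lemma is the main step.

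**Lemma 6.** *Let $h\in[\varepsilon^C,1]$ be dyadic and suppose $th^\alpha\lesssim w(h)$. The number $N$ of cubes of side $h$ that meet $\mathcal E(t)$ satisfies $\mathbb E[N\mathbf 1_\Omega]\lesssim\max_{h\le\rho\le1}V(\rho)$.*

*Proof.* Let $\theta$ be a negative power of $\ell$, to be fixed below. The ratio $w(\rho)/\rho^\beta$ is nondecreasing. After multiplying $h$ by a power of $\ell$, we may therefore assume that $t\rho^\alpha\le\theta w(\rho)$ for all $\rho\ge h$. This changes the count only by a power of $\ell$, and the claim is trivial if the new $h$ exceeds $1$. Put $\eta=\min_{h\le\rho\le1}w(\rho)/\rho$.

*Step 1: a finite list of weights.* Work on $\Omega$, and let $x\in E_\lambda(t)$ with $\lambda\in\Lambda_u$. Rescale $\lambda$ to $\mu=\lambda u_{i_*}/\lambda_{i_*}$. Then $u_i/2\le\mu_i\le2u_i$ and $x\in E_\mu(2t)$. For $i\ne i_*$, round $\mu_i$ down to a multiple of $\theta u_i$, and call the resulting vector $\mu^0$.

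Among the vectors $u_iG_i(x)$, $i\ne i_*$, choose a basis of their span with maximal volume. Its index set $I$ has $|I|\le k$. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$. Hence
$$\sum_i(\mu_i-\mu^0_i)G_i(x)=\sum_{i\in I}c_iG_i(x),\qquad|c_i|\le M\theta u_i.$$
Round each $c_i$ towards zero to a multiple of $\theta\eta$, add it to $\mu_i^0$, and call the result $\mu'$. Then
$$|\mu_i-\mu_i'|\le(M+1)\theta u_i,\qquad\mu_i'\ge u_i/4,\qquad\Big|\sum_i(\mu_i-\mu_i')G_i(x)\Big|\lesssim\theta\eta.$$
The vector $\mu'$ belongs to a deterministic list $\mathcal M$ of size
$$|\mathcal M|\le C\theta^{-M}\max_I\prod_{i\in I}(1+u_i/\eta)\lesssim\max_{h\le\rho\le1}V(\rho).$$
By Lemma 3(1) and $\eta\rho\le w(\rho)$, there is a constant $C_0$, independent of $\theta$, such that
$$F_{\mu'}(y)-F_{\mu'}(x)\le\ell^{C_0}\theta\,w(|x-y|)\qquad\text{whenever }|x-y|\ge h.\tag{5}$$

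*Step 2: a small shift turns (5) into optimality.* For a cube $Q$ of side $h$, define
$$\psi_{i,Q}=\begin{cases}C\sum_{r\text{ dyadic},\ h\le r\le1}r^{\nu_i}\chi((\cdot-z_Q)/r),&\nu_i\le2,\\-C\,\|\cdot-z_Q\|_2^2,&\nu_i>2.\end{cases}$$
Then $\|\psi_{i,Q}\|_i\lesssim1$ by (1). For large $C$ we also have
$$\psi_{i,Q}(x)-\psi_{i,Q}(y)\ge|x-y|^{\beta_i}\qquad\text{if }x\in Q\text{ and }|y-z_Q|\ge2Dh.$$
In the first case, this follows from the single term with $2r\le|y-z_Q|<4r$, since all other terms contribute nonnegatively. The second case is a direct calculation.

Add $8\ell^{C_0}\theta\,\psi_{i,Q}$ to each $f_i$, and fix $\theta$ small enough that the energy is at most $1/\ell$. If (5) holds for some $x\in Q$, then $x$ beats every $y$ with $|y-z_Q|\ge2Dh$ in the shifted $F_{\mu'}$. So (2) gives
$$\mathbb P(\Omega,\ Q\text{ meets }\mathcal E(t))\le5\sum_{\mu'\in\mathcal M}\Big(\mathbb P(|x_{\mu'}-z_Q|<2Dh)+e^{-\ell}\Big).$$
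Each point is within $2Dh$ of only $O(1)$ centers. Summing over $Q$ gives $\mathbb E[N\mathbf 1_\Omega]\le C|\mathcal M|$. ∎

**Proof of Theorem 1(a).** It suffices to prove $R\lesssim\varepsilon$ and $\mathbb EN_m\lesssim\varepsilon^{-\gamma_m}$, and then to run the policy with $\varepsilon$ divided by a power of $\log(1/\varepsilon)$. There are $\lesssim1$ shells and stages. Weights in no shell have probability $O(\varepsilon)$. We may therefore consider one shell.

*Estimation.* The policy makes at most $\varepsilon^{-C}$ evaluations. Outside an event of negligible probability, $\Omega$ holds and every noise average at mesh size $h$ for objective $m$ is $\lesssim h^{\nu_m}$. The exceptional event contributes negligibly to the counts and, by Cauchy–Schwarz, to the regret. We work on its complement.

Set the noise to zero at unused nodes. The interpolated noise then has supremum $\lesssim h^{\nu_m}$ and Lipschitz constant $\lesssim h^{\nu_m-1}$. With Lemma 3(2) and large $C_1,C_2$, this gives $E_\lambda(t_0)=\mathcal X$ and
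$$[\hat F_\lambda-F_\lambda]_\alpha\le t_s\quad\text{on }A_{s-1}.$$

*Elimination.* We claim that $\mathcal E(t_s)\subset A_s\subset\mathcal E(3t_s)$. This holds for $s=0$. For $s\ge1$, the first inclusion follows by induction from the estimation bound.

For the second, suppose $x$ passes the test with weight $\lambda$. Then $F_\lambda(y)-F_\lambda(x)\le3t_s|x-y|^\alpha$ for all $y\in A_{s-1}$. Let $y^*$ maximize $F_\lambda(y)-3t_s|x-y|^\alpha$ over all of $\mathcal X$. Since $|\cdot|^\alpha$ satisfies the triangle inequality,
$$y^*\in E_\lambda(3t_s)=E_\lambda(t_{s-1})\subset A_{s-1}.$$
The maximum is therefore at most $F_\lambda(x)$, which means that $x\in E_\lambda(3t_s)$.

*Regret.* The recommendation passes the last test with weight $\lambda$, so $\hat x_\lambda\in E_\lambda(3t_S)$. This also holds if $S=0$. If $\rho\le|\hat x_\lambda-x_\lambda|<2\rho$, its regret is at most $6t_S\rho^\alpha$. By Lemma 5 for objective 1, this event has probability $\lesssim t_S\rho^{\alpha-\beta}/u_1$.

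Distances below $e^{-\ell}$ contribute negligibly. Summing over the remaining dyadic $\rho$ gives expected regret $\lesssim t_S^2/u_1$. The shell has probability $O(u_1\cdots u_M)$, so its contribution to $R$ is $\lesssim\varepsilon$.

*Counts.* Consider objective $m$ at stage $s$, with mesh size $h$. If $h=1$, there are $O(1)$ evaluations. Otherwise $t_s\lesssim u_mh^{\nu_m-\alpha}$, and hence $t_sh^\alpha\lesssim w(h)$. Since $A_{s-1}\subset\mathcal E(9t_s)$, Lemma 6 bounds the expected number of evaluations by $\lesssim V(\rho)h^{-2\nu_m\iota_m}$ for some $\rho\in[h,1]$.

Define $b\in[\beta,\beta_{i_*}]$ by $\rho^b=\max_i(u_i/u_{i_*})\rho^{\beta_i}$, taking $b=\beta$ if $\rho=1$. Then $u_i\le\rho^{(b-\beta_i)_+}$ and $w(\rho)\ge\rho^b/M$, so
$$u_i\rho/w(\rho)\le M\rho^{\,1-\min(b,\beta_i)}.$$
The excluded index $i_*$ has the largest value of $\min(b,\beta_i)$. Therefore $V(\rho)\le C\rho^{-d(b)}$. Moreover, because $s\le S$,
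$$\varepsilon\le9u_2\cdots u_M\,t_s^2\lesssim u_2\cdots u_M\,u_m^2h^{2\nu_m-\beta}\le\rho^{\kappa_m(b)}(h/\rho)^{\kappa_m(\beta)}.$$
Applying (3) at both $b$ and $\beta$ gives
$$\rho^{-d(b)-2\nu_m\iota_m}(h/\rho)^{-2\nu_m\iota_m}\le\Big(\rho^{\kappa_m(b)}(h/\rho)^{\kappa_m(\beta)}\Big)^{-\gamma_m}\lesssim\varepsilon^{-\gamma_m}.\qquad∎$$

### A.4 The Exponents

**Proof of Corollary 2.** We have $\kappa_m(b)\ge\kappa_m(\beta)=2\nu_m-\beta>0$, since $\kappa_m$ decreases on $[0,\beta]$ and is nondecreasing on $[\beta,2]$. Between consecutive points of $\{0,1,2,\beta_1,\dots,\beta_M\}$, the ratio in (3) is a quotient of affine functions and so is monotone. It is nondecreasing on $[0,\beta]$ and nonincreasing on $[\beta_M,2]$. If $\beta<1$, it is also nonincreasing on $[\beta,1]$. The maximum is thus attained at some $\beta_j$.

The quantity $d(b)$ is the sum of the second through $(k+1)$-th largest of the numbers $(\min(b,\beta_i)-1)_+$. It is therefore nondecreasing in every $\nu_i$, while $\kappa_m(b)$ is nonincreasing in $\nu_i$ for $i\ne m$. Formula (3) involves no noise level except $\sigma_m$. Finally, when $M=2$, $d$ is constant on $[\beta,2]$, which gives (4). ∎

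### A.5 The Lower Bound

Fix $m$. We now normalize weights as $\mu=(\mu_1,\dots,\mu_{M-1},1)$ with $\mu_i\in[0,1]$, and write $\operatorname{vol}$ for Lebesgue measure on them. A change of variables gives
$$R\ge c\int\mathbb E\operatorname{reg}(F_\mu,\hat x_\mu)\,d\mu.$$

For a dyadic $r\ge\varepsilon^C$, put $\zeta=r^{\nu_m}/\ell$. To each cube $Q$ of side $r$, attach three perturbations of $f_m$:
$$\mathcal D_Q=\Big\{0,\ \ \zeta\chi_Q,\ \ \zeta\chi_Q\cdot\big(2+(x-z_Q)_1/r\big)\Big\}.$$
Call $\mu$ *$\delta$-ambiguous on $(Q,Q')$* if there are $g\in\mathcal D_Q$ and $g'\in\mathcal D_{Q'}$ such that:

- $F_\mu+\mu_mg$ is maximized in $Q^+$, and $F_\mu+\mu_mg'$ is maximized in $Q'^+$;
- no point is $\delta$-optimal for both functions.

Ambiguity arises from the following situation:
$$x,y\in O_\mu(\delta),\qquad|x-y|\ge6r,\qquad\mu_m\zeta\ge3\delta.\tag{6}$$
Indeed, take $Q\ni x$ and $Q'\ni y$. Adding $\mu_m\zeta\chi_Q$ raises the maximum by at least $2\delta$, so all $\delta$-optimal points then lie in $Q^+$. The same holds for $Q'$, and $Q^+\cap Q'^+=\emptyset$.

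**Lemma 7.** *Let $T$ be a random set of weights, each $\delta$-ambiguous on an assigned pair of cubes. Suppose $\mathbb E\operatorname{vol}(T)\ge p\ge\varepsilon^C$, and that the weights assigned to any one cube always have volume at most $pq$. If*
$$\mathbb EN_m\le\frac{r^{-2\nu_m\iota_m}}{2\cdot5^Dq},$$
*then $R\ge c\delta p$, even when the other objectives are known.*

*Proof.* Put $n_0=r^{-2\nu_m\iota_m}$. Call $Q$ *light* if $f_m$ is evaluated fewer than $n_0$ times in $Q^+$. At most $5^DN_m/n_0$ cubes are not light. So the weights in $T$ whose cubes are both light have expected volume at least $p/2$.

Fix $\mu$. Let $B_Q$ be the event, determined by the objectives and the data, that $x_\mu\in Q^+$ and $\operatorname{reg}(F_\mu,\hat x_\mu)>\delta$. Suppose $\mu\in T$ has two light cubes. By ambiguity, there are a light $Q$ and a $g\in\mathcal D_Q$ such that $B_Q$ occurs when $f_m$ is replaced by $f_m+g$ and the data are kept fixed.

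For fixed $Q$ and $g$, consider the experiment in which $g$ is added to $f_m$ and subtracted from the noise in its first $\lceil n_0\rceil-1$ evaluations in $Q^+$. No noise is shifted if $\sigma_m=0$. By (1) and $\|g\|_\infty\le4\zeta$, the energy is $O(\ell^{-2})$. When $Q$ is light, this experiment produces the original data. Hence (2) gives
$$\mathbb P(\mu\in T,\text{ both cubes light})\le15\sum_Q\big(\mathbb P(B_Q)+e^{-\ell}\big)\le C\,\mathbb P\big(\operatorname{reg}(F_\mu,\hat x_\mu)>\delta\big)+Cr^{-D}e^{-\ell}.$$
Integrating over $\mu$ proves the claim. ∎

To construct $T$, we restrict to an event with simple geometry. Let $x^\circ$ be the center of $\mathcal X$, and call $x$ *central* if $|x-x^\circ|\le1/4$. Define
$$f_M^\circ(x)=-64M\|x-x^\circ\|_2^2,\qquad f_i^\circ(x)=x_{M-i}\quad(M-k\le i<M),$$
and $f_i^\circ=0$ for the other $i$. Let $U$ be the event that $\|f_i-f_i^\circ\|_\infty<1$ for all $i$, and that $\sup|\nabla f_i-\nabla f_i^\circ|<1/(2D)$ for those $M-k\le i<M$ with $\nu_i>1$.

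The support of a centered Gaussian measure contains its Cameron–Martin space [5], so $\mathbb P(U)>0$. On $U$, we have $F_\mu(x^\circ)>-M$, while $F_\mu<-2M$ at noncentral points. Thus every $1$-optimal point is central, for every $\mu$.

Given $b\in\{\beta_1,\dots,\beta_M\}$ and a dyadic $h\in[\varepsilon^C,\varepsilon^c]$, put
$$u_i=h^{(b-\beta_i)_+},\qquad\mathcal S=\prod_{i<M}[u_i/2,u_i],\qquad\pi=\prod_iu_i,\qquad I=\{i:M-k\le i<M,\ \min(b,\beta_i)>1\}.$$
Note that $u_M=1$, $u_ih^{\beta_i}\le h^b$ and $h^{(b-1)|I|}\prod_{i\notin I}u_i=\pi h^{d(b)}$.

**Lemma 8.** *On $U\cap\Omega$, fix a cube $Q$ of side at most $h$ and the coordinates of $\mu$ outside $I$. The vectors $(\mu_i)_{i\in I}$ for which $\mu\in\mathcal S$ and $F_\mu$ has a maximizer in $Q$ form a set of diameter $\lesssim h^{b-1}$.*

*Proof.* A maximizer $x\in Q$ is central, so $F_\mu(x\pm he_l)\le F_\mu(x)$ for every coordinate vector $e_l$. Expanding around $z_Q$ with Lemma 3(1) gives $|\sum_i\mu_iG_i(z_Q)|\lesssim h^{b-1}$. On $U$, the matrix $(\partial_{M-l}f_i(z_Q))_{i,l\in I}$ is within $1/2$ of the identity in operator norm. The claim follows by inverting it. ∎

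The next lemma shows that the maximizer of a rough function must jump as the weights move.

**Lemma 9.** *Fix $i<M$, put $a=\min(\nu_i,1)$, and assume $\beta<2a$. Let $\mu(t)=\mu(0)+te_i$, $0\le t\le\tau$, be a segment of weights with $\mu_1(t)\gtrsim th^{a-\beta}$. Suppose that on an event $\mathcal A\subset\Omega$ of probability at least $c_0$,*
$$Y:=f_i(x_{\mu(\tau)})-f_i(x_{\mu(0)})\quad\text{satisfies}\quad h^a/4\le Y\lesssim h^a.$$
*Then there is a dyadic $r$ with $h\lesssim r\le h$ having the following property. Divide the segment into any number $n\le\varepsilon^{-C}$ of equal steps. With probability at least $c_0/2$, $\mathcal A$ occurs and the maximizers at the two ends of some step are at least $6r$ apart. Both are $(\tau Y/n)$-optimal throughout that step.*

*Proof.* Let $\Delta_l$ be the increase of $f_i(x_{\mu(t)})$ over step $l$. Comparing the two optimality conditions shows that $\Delta_l\ge0$, and that both end maximizers are $(\tau\Delta_l/n)$-optimal throughout the step. Also $\sum_l\Delta_l=Y$.

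On $\Omega$, if $v\le\Delta_l<2v$ with $v\ge e^{-a\ell/2}$, Lemma 3(1) shows that the two maximizers are $\gtrsim v^{1/a}$ apart. Apply Lemma 5 for objective 1 at the weight $\mu(l\tau/n)$:
$$\mathbb P(\Omega,\ v\le\Delta_l<2v)\lesssim\frac{v\tau/n}{\mu_1(l\tau/n)\,v^{\beta/a}}\lesssim\frac{v^{1-\beta/a}h^{\beta-a}}l.$$
Smaller increments contribute negligibly. Summing over $l$ and over dyadic $v\le\theta h^a$ gives
$$\mathbb E\Big[\mathbf 1_\Omega\sum_l\Delta_l\mathbf 1_{\Delta_l<\theta h^a}\Big]\lesssim\theta^{2-\beta/a}h^a.$$
Choose $\theta$, a negative power of $\ell$, to make this at most $c_0h^a/8$. By Markov's inequality, with probability at least $c_0/2$, $\mathcal A$ occurs and some $\Delta_l\ge\theta h^a$. The corresponding maximizers are $\gtrsim h$ apart. ∎

**Proposition 10.** *There is a maximizer $b$ of (3) with the following property. For each dyadic $h\in[\varepsilon^C,\varepsilon^c]$, the assumptions on $T$ in Lemma 7 can be met with*
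$$h\lesssim r\le h,\qquad\delta p\gtrsim h^{\kappa_m(b)},\qquad q\lesssim h^{d(b)}.$$

*Proof.* By Corollary 2, some $\beta_j$ is a maximizer. Cases 1 and 2 below treat $d(\beta_j)>0$. If $d(\beta_j)=0$, then $\beta\le1$, and $b=\beta$ is also a maximizer because it minimizes $\kappa_m$. We then need $\delta p\gtrsim h^{2\nu_m-\beta}$ and $q\lesssim1$, which Cases 3 and 4 provide.

**Case 1: $\beta=2$.** Here $b=2$ and $\mathcal S=[1/2,1]^{M-1}$. Take $r=h$ and $\delta=\ell^{-C}h^{2\nu_m-2}$ with $C$ large. On $U\cap\Omega$, let $T$ consist of the $\mu\in\mathcal S$ with $\operatorname{diam}O_\mu(\delta)<h/4$. Elsewhere let $T$ be empty. Lemma 5 gives $\mathbb E\operatorname{vol}(T)\ge c=:p$.

Assign to $\mu\in T$ the cube $Q\ni x_\mu$, twice. Use the perturbation $0$ and the third element $g$ of $\mathcal D_Q$. Since $g(x_\mu)>0$, the function $F_\mu+\mu_mg$ is maximized in $Q^+$.

Suppose $x$ is $\delta$-optimal for both functions, and put $\rho=\sqrt\delta\le h/4$. Then $g$ is affine on the segment joining $x\pm\rho e_1$. Compare $x$ with $x-\rho e_1$ under $F_\mu$, and with $x+\rho e_1$ under $F_\mu+\mu_mg$. Adding the two inequalities gives
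$$\mu_m\zeta\rho/h\le2\delta-\big[F_\mu(x+\rho e_1)+F_\mu(x-\rho e_1)-2F_\mu(x)\big]\lesssim\delta.$$
Thus $\zeta/h\lesssim\sqrt\delta$, which is false for large $C$. So $\mu$ is ambiguous. Lemma 8 gives $q\lesssim h^k=h^{d(2)}$, and $\delta p\gtrsim h^{\kappa_m(2)}$.

**Case 2: $\beta<2$ and $d(b)>0$, where $b=\beta_j$.** Then $b>1$ and $I\neq\emptyset$. Fix $i\in I$ and put $\tau=\ell^Ch^{b-1}$, which is much smaller than $u_i$. Cut $\mathcal S$ into segments of length $\tau$ in direction $i$, discarding remainders. On each segment we verify Lemma 9 with $a=1$. The condition on $\mu_1(t)$ holds because $\mu_1\ge h^{b-\beta}/2$.

Work on $U\cap\Omega$. Put $x=x_{\mu(0)}$ and $y=x+he_{M-i}$. By Lemma 3(1), the second difference of $F_{\mu(0)}$ at $x$ with step $h$ is $\lesssim h^b$ in absolute value. Since $x$ is a central maximizer, $F_{\mu(0)}(x)-F_{\mu(0)}(y)\lesssim h^b$. Also $f_i(y)-f_i(x)\ge h/2$. For large $C$, therefore,
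$$\tau Y\ge\operatorname{reg}(F_{\mu(\tau)},x)\ge\tau h/4.$$

For the upper bound on $Y$, note that $x_{\mu(\tau)}$ is $\tau Y$-optimal for $F_{\mu(0)}$. Moreover $Y\lesssim\rho$ when $|x_{\mu(\tau)}-x|\le2\rho$. Since $\mu_j\ge1/2$, Lemma 5 for objective $j$ gives
$$\mathbb P(\Omega,\ |x_{\mu(\tau)}-x|\ge H)\lesssim\sum_{\rho\ge H\text{ dyadic}}\tau\rho^{1-b}.$$
This is at most $\mathbb P(U)/4$ when $H$ is $h$ times a large power of $\ell$. Hence $h/4\le Y\lesssim h$ on an event $\mathcal A\subset U\cap\Omega$ of probability at least $\mathbb P(U)/2$.

Take $r$ from Lemma 9 and $\delta=u_m\zeta/6\le h^b$. Let $n=\lceil\ell^{C'}\tau h/\delta\rceil$, with $C'$ large enough that $\tau Y/n\le\delta$ on $\mathcal A$. Form $T$ from one step given by Lemma 9 in each segment that has one. Its weights are ambiguous by (6), and we can take $p=c\pi/n\gtrsim\pi\delta h^{-b}$.

A segment that uses a cube $Q$ contains a weight whose maximizer lies in $Q$. By Lemma 8, such segments have total volume $\lesssim\pi h^{d(b)}$, and $T$ contains at most a fraction $1/n$ of each. Thus $q\lesssim h^{d(b)}$, and
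$$\delta p\gtrsim\pi u_m^2h^{2\nu_m-b}=h^{\kappa_m(b)}.$$

**Case 3: $\beta\le1$, $m\ge2$ and $\nu_2>\nu_1$.** Fix $\mu_i\in[1/2,1]$ for $2\le i<M$. Let $\mu_1=t$ run from $0$ to $\tau=\ell^Ch^{\beta_2-\beta}$. We verify Lemma 9 with $i=1$ and $a=\beta$.

The point $x=x_{\mu(0)}$ is independent of $f_1$, and is central with probability at least $\mathbb P(U)$. In that case put $y=x+he_1$. Given $x$, the increment $f_1(y)-f_1(x)$ is centered Gaussian with variance at least $ch^{2\beta}$. It therefore exceeds $h^\beta$ with probability at least $c$. As in Case 2, $F_{\mu(0)}(x)-F_{\mu(0)}(y)\lesssim h^{\beta_2}$ on $\Omega$. So $Y\ge h^\beta/2$ with probability at least $c$, once $C$ is large.

On $\Omega$ we have $Y\lesssim\rho^\beta$ when $|x_{\mu(\tau)}-x|\le2\rho$. Lemma 5 for objective 2 then gives
$$\mathbb P(\Omega,\ |x_{\mu(\tau)}-x|\ge H)\lesssim\sum_{\rho\ge H\text{ dyadic}}\tau\rho^{\beta-\beta_2}.$$
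This can be made smaller than any given constant with $H\lesssim h$. The hypotheses of Lemma 9 follow.

Take $\delta=\zeta/6\le h^{\beta_2}$ and $n=\lceil\ell^{C'}\tau h^\beta/\delta\rceil$. Form $T$ from one step per segment, as before. Then $\operatorname{vol}(T)\le\tau/n$ always, and we can take $p=c\tau/n\gtrsim\delta h^{-\beta}$. So $q\le C$ and $\delta p\gtrsim h^{2\nu_m-\beta}$.

**Case 4: $\beta\le1$, and either $m=1$ or $\nu_2=\nu_1$.** Fix $\mu\in[1/2,1]^{M-1}$. Split $F=F_\mu=F^\flat+F^\sharp$ at scale $h$ as in Lemma 3(3). The function $\Phi(t)=\mathbb E\max(F^\flat+tF^\sharp)$ is convex. We first show that
$$\Phi(1)-\Phi(0)\gtrsim h^\beta.\tag{7}$$

Let $x$ maximize $F^\flat$. Consider the event that $x$ is central and $\|\nabla^2F^\flat\|_\infty\lesssim h^{\beta-2}$. It is determined by $F^\flat$ and contains $U\cap\Omega$. On it put $y=x+\theta he_1$, and elsewhere put $y=x$. Since $\mathbb EF^\sharp(x)=0$,
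$$\Phi(1)-\Phi(0)\ge\mathbb E\big(F^\sharp(y)-F^\sharp(x)-[F^\flat(x)-F^\flat(y)]\big)_+.$$
On the event, $\nabla F^\flat(x)=0$, so the bracket is $\lesssim\theta^2h^\beta$. The increment of $F^\sharp$ is conditionally centered Gaussian. Its standard deviation is at least $c(\theta h)^\beta$, from the frequencies of $f_1$ of order $1/(\theta h)$. Taking $\theta$ to be a sufficiently negative power of $\ell$ proves (7).

Now let $\tilde F$ be an independent copy of $F^\sharp$, and let $\xi\in[\varepsilon^C,1]$. Redefine $y$ as the maximizer of $F+\xi\tilde F$, and put $\Delta=\xi(\tilde F(y)-\tilde F(x_\mu))$. Then $0\le\operatorname{reg}(F,y)\le\Delta$. By convexity and (7),
$$\mathbb E\Delta\ge\Phi\big(\sqrt{1+\xi^2}\big)-\Phi(1)\ge\tfrac{\xi^2}3\big(\Phi(1)-\Phi(0)\big)\gtrsim\xi^2h^\beta.$$

Apply Lemma 3(3) to $\tilde F$, with $a=3\beta/4$. Outside a negligible event, $|y-x_\mu|\le\rho$ implies $\Delta\lesssim\xi h^\beta\min\{1,(\rho/h)^{3\beta/4}\}$. By Lemma 5, the distances in $(\rho/2,\rho]$ therefore contribute to $\mathbb E\Delta$ at most
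$$\lesssim\xi^2h^\beta\min\big\{(h/\rho)^\beta,(\rho/h)^{\beta/2}\big\}.$$
Distances of order $e^{-\ell}$ or less contribute negligibly. So there are a dyadic $r$ and an $H$, independent of $\xi$ and $\mu$, with $h\lesssim r\le h\le H\lesssim h$, such that distances in $[6r,H]$ contribute $\gtrsim\xi^2h^\beta$.

Put $\delta=\zeta/6$, and choose $\xi$ so that the bound $\Delta\lesssim\xi h^\beta$ reads $\Delta\le\delta$. We obtain
$$\mathbb P\big(O_\mu(\delta)\text{ contains a point }y\text{ with }6r\le|y-x_\mu|\le H\big)\gtrsim\delta h^{-\beta}.\tag{8}$$
On this event $\mu$ is ambiguous by (6).

If $m=1$, let $T$ consist of all such $\mu$. Then $p\gtrsim\delta h^{-\beta}\gtrsim1$, so $q\lesssim1$, and we are done.

Suppose instead that $\nu_2=\nu_1$. The event in (8) is determined by $F_\mu$, and we select $y$ as a function of $F_\mu$. For fixed points $x,y$ at distance at least $6r$, take $Q\ni x$ of side $r$. By (1), we can write $f_i=f_i'+cr^\beta Z_i\chi_Q$ for $i=1,2$. The function $F_\mu$ depends on $(Z_1,Z_2)$ only through $\mu_1Z_1+\mu_2Z_2$. Given $F_\mu$, the Gaussian variable $f_1(y)-f_1(x)$ therefore has variance at least $cr^{2\beta}$.

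The conditional covariance of $f_1$ given $F_\mu$ is deterministic, so this bound also applies to the selected pair. With conditional probability at least $1/2$, that pair satisfies
$$|f_1(y)-f_1(x_\mu)|\ge cr^\beta.$$
On $\Omega$, let $T$ consist of the weights for which this and the event in (8) both hold. Then we can take $p\gtrsim\delta h^{-\beta}$.

If a weight in $T$ uses the cube $Q$, both of its points lie within $2H$ of $z_Q$. Apply Lemma 4 on that neighborhood, with $W=f_1$ and $t=\mu_1$. The weights using $Q$ have volume $\lesssim\delta H^\beta/r^{2\beta}\lesssim\delta h^{-\beta}$. Hence $q\lesssim1$ and $\delta p\gtrsim h^{2\nu_m-\beta}$. ∎

**Proof of Theorem 1(b).** Take $b$ from Proposition 10. Choose a dyadic $h$ with $h^{\kappa_m(b)}$ within a constant factor of $\ell^C\varepsilon$, where $C$ is large enough that the bound $c\delta p$ in Lemma 7 exceeds $\varepsilon$. A policy with $R\le\varepsilon$ must then violate the budget assumption of that lemma. Therefore
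$$\mathbb EN_m>\frac{r^{-2\nu_m\iota_m}}{2\cdot5^Dq}\gtrsim h^{-d(b)-2\nu_m\iota_m}\gtrsim\varepsilon^{-\gamma_m}.\qquad∎$$
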